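# Contrastive dimension estimation: how small an angle can be detected?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive dimension counts the directions of a foreground principal subspace that are missing from a background principal subspace. Hawke, Ma and Li estimate it from sample principal angles. With $n$ observations per group in $\mathbb R^p$ and subspace dimensions $m\le M$, their error bound for the cosines has order $\sqrt{Mp/n}$. We construct an estimator with error of order $(mM)^{1/4}/\sqrt n$. It recovers the contrastive dimension exactly once every nonzero angle satisfies $\sin^2\theta\gtrsim\sqrt{mp}/n$. Both guarantees hold for sub-Gaussian data with general covariance, require a single eigengap in each group, and apply as soon as $n\gtrsim p$. Throughout, $p$ can be replaced by the stable rank of the covariance. We prove that both rates and the sample size requirement are minimax optimal up to constants.

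## 1 Introduction

Many studies measure the same features on a foreground group, such as treated cells, and a background group, such as controls. Contrastive dimension reduction looks for the variation that occurs only in the foreground (Abid et al., 2018; Severson et al., 2019). Before using such a method, one needs to know whether this variation exists and how many dimensions it occupies.

Hawke et al. (2024) formalized this number as the contrastive dimension and expressed it through the principal angles between two principal subspaces. Their finite sample theorem bounds the error in the angles by the error in the subspaces. It is therefore informative only when both subspaces can be estimated accurately.

This leaves two questions. How accurately can the angles themselves be estimated? How small can a nonzero angle be before the contrastive dimension becomes impossible to recover? Recent progress on neighboring problems relies on white Gaussian noise (Yoon et al., 2026; Song et al., 2026).

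We answer both questions in the general sub-Gaussian setting. Table 1 summarizes the answers. The estimator uses a resolvent of the Gram matrix whose diagonal is made constant by one correction per observation. This removes the high-dimensional bias without a model for the noise.

**Table 1:** Orders of magnitude at fixed confidence, with $n$ observations per group and eigengaps comparable to the covariance norms.

| | Bound of Hawke et al. (2024) | This paper | Lower bound |
|---|---|---|---|
| Largest error in the cosines | $\sqrt{Mp/n}$ | $(mM)^{1/4}/\sqrt n$ | $(mM)^{1/4}/\sqrt n$ |
| Smallest detectable $\sin^2\theta$ | $\sqrt{Mp/n}$ | $\sqrt{mp}/n$ | $\sqrt{mp}/n$ |
| Sample size | $Mp$ | $p$ | $p$ |

Section 2 reviews earlier work and fixes the model. Section 3 constructs the estimator, and section 4 states the upper and lower bounds. Section 5 discusses limitations. All proofs are in appendix A.

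## 2 Background

We observe two independent i.i.d. samples $x_1,\dots,x_{n_x}$ and $y_1,\dots,y_{n_y}$ of centered vectors in $\mathbb R^p$. For $k\in\{x,y\}$, let $\Sigma_k$ be the covariance and $V_k$ the span of its top $d_k$ eigenvectors. Let $U_k$ be an orthonormal basis of $V_k$ and $P_k=U_kU_k^\top$. The dimensions $d_k$ are given, and we put $m=\min(d_x,d_y)$ and $M=\max(d_x,d_y)$.

The singular values of $U_x^\top U_y$ are $\lambda_j=\cos\theta_j$, where $\theta_1\le\dots\le\theta_m$ are the principal angles. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Plug-in estimation.** Hawke et al. (2024, Theorem 2) replace $U_k$ by sample eigenvectors. For sub-Gaussian data they obtain, with probability $1-O(e^{-u})$,

$$\max_j|\hat\lambda_j-\lambda_j|\lesssim\sum_{k}\frac{\sqrt{d_k}\,\|\Sigma_k\|}{\delta_k^{\min}}\left(\sqrt{\frac{p+u}{n_k}}+\frac{p+u}{n_k}\right).\tag{1}$$

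Here $\delta_k^{\min}$ is the smallest gap among the top $d_k+1$ eigenvalues.

**Partially shared spiked models.** Yoon et al. (2026) treat Gaussian data with white noise, a fixed number of distinct spikes, and $p$ proportional to $n_k$. They show that plug-in cosines converge to attenuated limits, so a sharper analysis of the plug-in estimator cannot give the rates in table 1. They also prove consistency of an oracle estimator of the shared dimension, assuming that the shared space is spanned by eigenvectors and separated from the other directions.

**Bias-corrected subspace intersection.** The closest finite sample result is due to Song et al. (2026). They estimate the intersection of the column spaces of two low-rank matrices in white Gaussian noise, given its dimension. Their rate has a second-order term proportional to the square root of ambient dimension times rank, the analogue of our $\sqrt{mp}/n$. That term involves the larger rank in their upper bound and the smaller rank in their lower bound. Their correction uses explicit spiked-matrix formulas, which are unavailable in our model. We estimate the dimension and the angles, and our bounds match for unequal ranks as well.

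**Tests and functionals.** Tests for principal eigenspaces appear in Silin and Fan (2020), Bao et al. (2022) and, for networks, Brahma et al. (2026). Koltchinskii and Li (2023) debias smooth functionals of a sub-Gaussian covariance by Taylor expansion. Their remainder is a fixed power of $\operatorname{tr}\Sigma/(n\|\Sigma\|)$, which does not vanish in proportional dimension. Chang and Kuchibhotla (2026) extend this approach to infinitely smooth functionals. A fourth-root rate like ours was found by Thépaut and Verzelen (2021) for even Schatten norms of a rectangular matrix in Gaussian noise.

Our only distributional assumption is that, for some $K\ge1$,

$$\|\langle x,a\rangle\|_{\psi_2}\le K\|\Sigma_x^{1/2}a\|,\qquad\|\langle y,a\rangle\|_{\psi_2}\le K\|\Sigma_y^{1/2}a\|\qquad(a\in\mathbb R^p).\tag{2}$$

We also assume that the gap $\delta_k$ between eigenvalues $d_k$ and $d_k+1$ of $\Sigma_k$ is positive. Other eigenvalues may coincide. Constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$.

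**Definition 1** (Hawke et al., 2024). The contrastive dimension is $d_{xy}=\dim\big((I-P_y)V_x\big)$. Equivalently,
$$d_{xy}=\#\{j:\theta_j>0\}+\max(d_x-d_y,0).$$

**Remark 1.** Assumption (2) does not require independent coordinates, symmetry, or concentration of $\|x\|$. An unknown mean can be removed by using the differences $(x_{2i}-x_{2i-1})/\sqrt2$.

## 3 Methods

We first estimate a projector so that each fixed bilinear form is accurate, even when the error in spectral norm is not small. We then multiply independent copies of this estimate.

### 3.1 Projector estimator

Consider one sample and drop the index $k$. Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, and let $H$ be $XX^\top/n$ with its diagonal set to zero. Write $H_{-i}$ for $H$ without row and column $i$, and $h_i\in\mathbb R^{n-1}$ for column $i$ without its diagonal entry. For $z\in\mathbb C$ and $v\in\mathbb C^n$, define

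$$\Phi_z(v)_i=h_i^\top\big(zI+\operatorname{diag}(v_{-i})-H_{-i}\big)^{-1}h_i .$$

Transposes never include complex conjugation.

**Lemma 1.** Let $\eta=1/100$. Suppose that $z$ has distance at least $\Delta>0$ from $\operatorname{spec}(H)\cup\{0\}$ and that $\max_i\|h_i\|\le\eta\Delta$. Then the iterates of $\Phi_z$ started at $0$ converge to a vector $v$ with $\|v\|_\infty\le\Delta/4$. The symmetric matrix
$$G(z)=z\big(zI+\operatorname{diag}(v)-H\big)^{-1}$$
satisfies
$$G_{ii}=1,\qquad\|Ge_i-e_i\|\le2\eta,\qquad\|G\|\le2|z|/\Delta,$$
and is holomorphic in the interior of the set of such $z$.

**Algorithm 1: Projector estimator**

*Input:* data $X$ and dimension $d$. *Output:* $\hat P$, a frame $W$, and scales $\hat\alpha,\hat\beta$.

1. Compute the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $H$ and its top $d$ eigenvectors $\Psi$. Put $W=X^\top\Psi$.
2. With $\nu^+=\max(\nu,0)$, put $\hat t=(\nu_d+\nu_{d+1}^+)/2$ and $\hat\delta=\nu_d-\nu_{d+1}^+$.
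3. Put $\hat\alpha=\nu_1/(\hat\delta\sqrt n)$ and $\hat\beta=\|H\|_F/(\hat\delta\sqrt n)$.
4. With $T(z)=X^\top G(z)X/n$, put
$$\hat P=-\frac1{2\pi}\int_{\mathbb R}\frac{T(z)}{z^2}\,d\omega,\qquad z=\hat t+\mathrm i\omega.\tag{3}$$

The matrix $\hat P$ is real and symmetric, but need not be a projection. If a step of either algorithm is undefined, the output is set to zero. This event is included in all failure probabilities below.

Deleting the diagonal follows Koltchinskii and Giné (2000) and Abbe et al. (2022). The vector $v$ is a reaction term of the kind used in the adaptive TAP equations of Opper and Winther (2001). Niu et al. (2025) use related observation-wise weights to correct the bias of inverse sketches.

**Proposition 1.** Let $s\ge1$ and $\|\Sigma\|_F^2+\|\Sigma\|^2(s+\log n)\le cn\delta^2$. For fixed $a,b\in\mathbb R^p$, with probability at least $1-e^{-s}$,
$$|a^\top(\hat P-P)b|\le\frac C\delta\,\|\Sigma^{1/2}a\|\,\|\Sigma^{1/2}b\|\sqrt{\frac sn}.$$

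### 3.2 Cross-fitted contrastive dimension estimator

Squaring a noisy estimate adds the full size of the noise, whereas multiplying two independent estimates does not. This device is classical, and Koltchinskii and Lounici (2016) use it for eigenvectors. We apply it separately to sines and cosines.

Algorithm 2 is written for $d_x\le d_y$. Otherwise, interchange the groups in steps 1–5. We write $\operatorname{sym}(A)=(A+A^\top)/2$.

**Algorithm 2: Cross-fitted contrastive dimension estimator**

*Input:* both samples, $d_x,d_y$, a confidence parameter $u\ge1$, and a constant $C_0$. *Output:* $\hat s_j$, $\hat\lambda_j$ and $\hat d_{xy}$.

1. Split group $k$ into folds $0,1,2,3$ of size $\lfloor n_k/4\rfloor$. By algorithm 1, obtain $W_k,\hat\alpha_k,\hat\beta_k$ from fold $0$ and $\hat P_{k,l}$ from fold $l=1,2,3$.
2. Put $N_k=W_k^\top\hat P_{k,3}W_k$. For $l=1,2$, put
$$F_l=\hat P_{x,l}W_x,\qquad S_l=(I-\hat P_{y,l})F_l,\qquad J_l=W_y^\top\hat P_{y,l}F_l.$$
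3. Let $\hat s_1\le\dots\le\hat s_m$ be the eigenvalues of $N_x^{-1}\operatorname{sym}(S_1^\top S_2)$.
4. Let $\hat c_1\ge\dots\ge\hat c_m$ be the eigenvalues of $N_x^{-1}\operatorname{sym}(J_1^\top N_y^{-1}J_2)$.
5. Put $\varphi=\{(m+u)/(M+u)\}^{1/4}$. If $1-\hat s_j\ge\varphi^2/2$, set $\hat\lambda_j=(1-\hat s_j)^{1/2}$. Otherwise set $\hat\lambda_j=(\hat c_j^+)^{1/2}$.
6. Put $\epsilon=C_0\sum_k\{\hat\alpha_k\hat\beta_k\sqrt{m+u}+\hat\alpha_k^2(m+u)\}$ and
$$\hat d_{xy}=\#\{j:\hat s_j>\epsilon\}+\max(d_x-d_y,0).$$

## 4 Consistency and finite sample error bound

Define
$$\alpha_k=\frac{\|\Sigma_k\|}{\delta_k\sqrt{n_k}},\qquad\beta_k=\frac{\|\Sigma_k\|_F}{\delta_k\sqrt{n_k}},\qquad\alpha=\alpha_x+\alpha_y,$$
$$\tau=\sum_{k\in\{x,y\}}\left\{\alpha_k\beta_k\sqrt{m+u}+\alpha_k^2(m+u)\right\}.$$
The ratio $\beta_k^2/\alpha_k^2\le p$ is the stable rank of $\Sigma_k$. Our sample size condition is

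$$\beta_k^2+\alpha_k^2(d_k+u+\log n_k)\le c\qquad(k=x,y).\tag{4}$$

**Theorem 1.** There are constants $c,C_0,C$, depending only on $K$, such that under (2) and (4) the following holds with probability at least $1-e^{-u}$:
$$\#\{j:\sin^2\theta_j\ge C\tau\}+\max(d_x-d_y,0)\ \le\ \hat d_{xy}\ \le\ d_{xy}.$$
In particular, $\hat d_{xy}=d_{xy}$ on this event if every nonzero angle satisfies $\sin^2\theta_j\ge C\tau$.

For fixed distributions, taking $u\to\infty$ with $u=o(\min_kn_k)$ gives consistency. The upper inequality needs no separation, so rejecting $d_{xy}=0$ when $\hat d_{xy}>0$ is a test of level $e^{-u}$. Theorem 1 follows from our main result.

**Theorem 2.** Under (2) and (4), with probability at least $1-e^{-u}$,
$$\max_{j\le m}|\hat\lambda_j-\lambda_j|\le C\big\{(d_x+u)(d_y+u)\big\}^{1/4}\sum_{k\in\{x,y\}}\frac{\|\Sigma_k\|}{\delta_k\sqrt{n_k}},\tag{5}$$
and, for all $j\le m$,
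$$|\hat s_j-\sin^2\theta_j|\le C\left(\alpha\sqrt{m+u}\,\sin\theta_j+\tau\right).\tag{6}$$

Up to constants, (5) is never larger than (1), and it does not involve $p$. Whenever (1) is below a small constant, (4) holds except possibly for its $\log n_k$ term. Condition (4) also allows the effective rank $\operatorname{tr}\Sigma_k/\|\Sigma_k\|$ to exceed $n_k$. For example, $\Sigma_k=I+\sqrt p\,P_k$ has effective rank at least $\sqrt p/2$, while $\beta_k^2\asymp d_k/n_k$ for every $p$.

We next show that the contribution of each group is unavoidable, even if the law of the other group is known.

**Theorem 3.** Let $d_x\le d_y\le p/2$, $k\in\{x,y\}$ and $0<\delta\le1/4$. Fix the law of the other group. Let group $k$ range over the centered Gaussian laws with $I\preceq\Sigma_k\preceq2I$ and $\delta_k=\delta$, and put $\sigma^2=1/(n_k\delta^2)$. There is an absolute $c>0$ such that, for any estimators, each of the following events has probability at least $1/3$ under some such law.

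If $p\sigma^2\le1$:

* (a) $\max_j|\hat\lambda_j-\lambda_j|\ge c\sigma(d_xd_y)^{1/4}$.
* (b) $\hat d_{xy}\ne d_{xy}$, under a law whose nonzero angles all satisfy $\sin^2\theta_j\ge c\sigma^2\sqrt{mp}$.
* (c) $\max_j|\hat s_j-\sin^2\theta_j|\ge c\sigma\sqrt m\sin\theta$, under a law with all $\sin\theta_j\in[\frac12\sin\theta,2\sin\theta]$. Here $\theta\in(0,\pi/4]$ is any given angle with $\sin\theta\ge\sigma\sqrt m$.

If $p\sigma^2\ge1/c$:

* (d) $\hat d_{xy}\ne d_{xy}$, under a law whose nonzero angles all equal $\pi/2$.

In this family, $\alpha_k\asymp\sigma$ and $\beta_k\asymp\sigma\sqrt p$. At fixed confidence, (a) therefore matches (5), (b) matches theorem 1, and (c) matches the first term of (6). Part (d) shows that a bound on $\beta_k$, as in (4), is necessary.

## 5 Conclusion and Future Work

We have determined the minimax rates for the principal cosines and for exact recovery of the contrastive dimension under general sub-Gaussian sampling. Several questions remain.

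**Constants.** We do not track the dependence on $K$, and $C_0$ is not calibrated for practical use. In spiked models, (4) reaches the spectral phase transition only up to a constant factor. The results concern the exact fixed point and integral in algorithm 1, and we report no experiments.

**Individual spectra.** Theorem 3 is a worst-case statement. For a particular spectrum, such as one with a very large first eigenvalue, better bounds may hold.

**Intrinsic dimensions.** As in Hawke et al. (2024), $d_x$ and $d_y$ are inputs. If they are estimated, the probability of selecting them incorrectly must be added to our failure probability.

## A Proofs

The constant $c$ in each sample size condition is chosen last. We use nets, Orlicz norms, and the inequalities of Bernstein, Weyl and Davis–Kahan in their standard forms (see Vershynin, 2018). We also use the following results.

**(T1)** (Koltchinskii and Lounici, 2017, Theorem 9.) Under (2), with $r=\operatorname{tr}\Sigma/\|\Sigma\|$ and $s\ge1$, with probability at least $1-e^{-s}$,
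$$\|X^\top X/n-\Sigma\|\le C\|\Sigma\|\big(\sqrt{(r+s)/n}+(r+s)/n\big).$$
Linear images of $x$ also satisfy (2). Thus, for fixed $S$ of rank at most $n$, with probability at least $1-e^{-n}$,
$$\|XS\|\le C\sqrt n\,\|\Sigma^{1/2}S\|.\tag{7}$$

**(T2)** (de la Peña and Montgomery-Smith, 1995.) For independent $x_i$, an independent copy $(x_i^\sharp)$, and functions $f_{ij}$ with values in a Banach space,
$$\mathbb P\Big(\big\|\textstyle\sum_{i\ne j}f_{ij}(x_i,x_j)\big\|\ge t\Big)\le C\,\mathbb P\Big(C\big\|\sum_{i\ne j}f_{ij}(x_i^\sharp,x_j)\big\|\ge t\Big).$$

**(T3)** (Ostrowski's theorem.) If $A$ is symmetric and $N\succ0$, the $j$th eigenvalue of $N^{1/2}AN^{1/2}$ is that of $A$ times a number between the extreme eigenvalues of $N$.

### A.1 Proof to lemma 1

Setting row and column $i$ to zero changes $H$ by a matrix of norm $\|h_i\|$. Hence $z$ has distance at least $3\Delta/4$ from $\operatorname{spec}(H_{-i})$. For $\|v\|_\infty\le\Delta/4$, the inverse $R_i$ in the definition of $\Phi_z(v)_i$ therefore has norm at most $2/\Delta$. It follows that
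$$|\Phi_z(v)_i|\le2\eta^2\Delta,\qquad\sum_j|\partial_{v_j}\Phi_z(v)_i|=\|R_ih_i\|^2\le4\eta^2.$$
So $\Phi_z$ is a contraction of this polydisc. The iterates converge uniformly in $z$, which gives holomorphy. The bound on $\|G\|$ follows from $\|v\|_\infty\le\Delta/4$.

At the fixed point, the Schur complement $z+v_i-h_i^\top R_ih_i$ equals $z$. For $i=n$, block inversion gives
$$G=\begin{pmatrix}\tilde G+gg^\top&g\\g^\top&1\end{pmatrix},\qquad\tilde G=zR_n,\quad g=R_nh_n,\quad\|g\|\le2\eta.\tag{8}$$
The same formula holds for every index, which proves the remaining claims. ∎

### A.2 Auxiliary lemmas

Say that a random vector $\xi$ has *proxy* $\Gamma\succeq0$ *at level* $s\ge1$ if, for every fixed $a$,
$$\mathbb P\big(|a^\top\xi|>\sqrt s\,\|\Gamma^{1/2}a\|\big)\le Ce^{-s}.$$
Then $S\xi$ has proxy $S\Gamma S^\top$. A sum of two vectors with proxies $\Gamma_1,\Gamma_2$ has proxy $2(\Gamma_1+\Gamma_2)$.

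**Lemma 2.** If $\xi$ has proxy $\Gamma$ at level $s$, then for fixed $S$, with probability at least $1-Ce^{-s/2}$,
$$\|S\xi\|\le2\big(\|S\Gamma^{1/2}\|_F+\sqrt s\,\|S\Gamma^{1/2}\|\big).$$

*Proof.* Let $g$ be an independent standard Gaussian vector, and put $y=\|S\Gamma^{1/2}\|_F+\sqrt{2s}\|S\Gamma^{1/2}\|$. Gaussian concentration gives $\mathbb P(\|\Gamma^{1/2}S^\top g\|>y)\le e^{-s}$. Conditioning on $g$, we obtain $\mathbb P(|g^\top S\xi|>\sqrt s\,y)\le Ce^{-s}$. Given any $\xi$ with $\|S\xi\|>\sqrt2y$, the same event has probability at least $\mathbb P(|g_1|>\sqrt{s/2})\ge ce^{-s/2}$. Dividing the two bounds proves the claim. ∎

**Lemma 3.** Let $A$ be a fixed matrix with $m$ columns and singular values $\sigma_1\ge\dots\ge\sigma_m$. Let $Z_1,Z_2$ be independent, and suppose that $Z_lw$ has proxy $\Gamma$ at level $s$ for every unit $w$ and $l=1,2$. With probability at least $1-C9^{2m}e^{-s/2}$, for every $j$, the $j$th largest eigenvalue of $B=\operatorname{sym}\{(A+Z_1)^\top(A+Z_2)\}$ differs from $\sigma_j^2$ by at most
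$$C\big(\sigma_j\sqrt{s\|\Gamma\|}+\sqrt s\,\|\Gamma\|_F+s\|\Gamma\|\big).$$

*Proof.* Let $Q$ project onto the range of $A$. A union bound over $1/4$-nets gives $\|QZ_l\|\le b_1:=C\sqrt{s\|\Gamma\|}$. For unit $w,w'$, condition on $Z_2$ and then apply lemma 2. With probability at least $1-Ce^{-s/2}$,
$$|w^\top Z_1^\top Z_2w'|\le\sqrt s\,\|\Gamma^{1/2}Z_2w'\|\le2(\sqrt s\,\|\Gamma\|_F+s\|\Gamma\|).$$
Using nets again, $\|Z_1^\top Z_2\|\le b_2:=C(\sqrt s\|\Gamma\|_F+s\|\Gamma\|)$. For every unit $w$ we now have $|w^\top Bw-\|Aw\|^2|\le2b_1\|Aw\|+b_2$, so
$$\{(\|Aw\|-b_1)^+\}^2-b_1^2-b_2\le w^\top Bw\le(\|Aw\|+b_1)^2+b_2.$$
Both bounds are nondecreasing in $\|Aw\|$. The Courant–Fischer formula completes the proof. ∎

For the next lemma and section A.3, consider one sample. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $t=(\mu_d+\mu_{d+1})/2$.

**Lemma 4.** Let $L\ge\max(1,\log n)$ and $\varepsilon=(\|\Sigma\|_F+\|\Sigma\|\sqrt L)/\sqrt n$. If $\varepsilon\le c\delta$, then with probability at least $1-Ce^{-L}$:

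* (a) $\nu_d\ge t+\delta/3$ and $\nu_{d+1}\le t-\delta/3$.
* (b) $\max_i\|h_i\|\le\eta\delta/4$.
* (c) $\|\Sigma^{1/2}X^\top w\|\le C_1\sqrt n(\|Hw\|+\mu_d\|w\|)$ for all $w\in\mathbb C^n$.
* (d) $U^\top W$ is invertible and $\|\Sigma^{1/2}W(U^\top W)^{-1}\|\le C\|\Sigma\|^{1/2}$.
* (e) $\nu_1\asymp\|\Sigma\|$, $\hat\delta\asymp\delta$ and $\|H\|_F\asymp\|\Sigma\|_F$.

*Proof.* Note that $L\le c^2n$. Lemma 2 at level $4L$ and a union bound give $\max_i\|\Sigma^{1/2}x_i\|\le C\sqrt n\,\varepsilon$. Conditioning on $x_i$ and applying (7) to the other rows gives $\max_i\|h_i\|\le C\varepsilon$. This proves (b).

*A decomposition of $H$.* We use two choices of a level $\kappa$ and an index $q$. The first is $(\kappa,q)=(\mu_d,d)$. The second is $\kappa=c_0\mu_d$ and $q=\#\{j:\mu_j\ge\kappa\}$, where $c_0\le1/2$ is fixed below. In both cases $\varepsilon/\kappa$ is as small as we wish.

Let $\xi_i\in\mathbb R^q$ contain the first $q$ standardized population principal components of $x_i$. Let $\bar x_i$ be the projection of $x_i$ onto the remaining eigenvectors. Stack these vectors as the rows of $\Xi$ and $\bar X$. The vector $(\kappa\xi_i,\Sigma^{1/2}\bar x_i)$ has block diagonal covariance, with norm $\kappa^2$ and trace at most $\|\Sigma\|_F^2$. Its sample covariance has error at most $C\kappa\varepsilon$ by (T1). Therefore
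$$\|\Xi^\top\Xi/n-I\|\le C\varepsilon/\kappa,\qquad\|\Sigma^{1/2}\bar X^\top\Xi/n\|\le C\varepsilon,\qquad\|\bar X\Sigma^{1/2}\|\le2\sqrt n\,\kappa.\tag{9}$$

For an independent copy $\bar X^\sharp$, (7) and (9) give
$$\|\bar X^\sharp\bar X^\top/n\|\le C\kappa,\qquad\|\bar X^\sharp\bar X^\top\Xi/n\|\le C\sqrt n\,\varepsilon.$$
The diagonal entries of $\bar X^\sharp\bar X^\top/n$ are bounded by $C\sqrt L\max_i\|\Sigma^{1/2}x_i\|/n\le C\varepsilon$. Both bounds thus survive deletion of this diagonal. Let $\bar H$ be $\bar X\bar X^\top/n$ with zero diagonal. By (T2),
$$\|\bar H\|\le C_2\kappa,\qquad\|\bar H\Xi\|\le C\sqrt n\,\varepsilon,$$
where $C_2\ge1$ does not depend on $c_0$. Set $c_0=1/(10C_2)$.

Put $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_q)$ and $A=\Xi\Lambda\Xi^\top/n$. Let $\Pi$ project onto the range of $\Xi$. Then $\|\bar H\Pi\|\le C\varepsilon$, and lemma 2 gives
$$\max_iA_{ii}\le C(\operatorname{tr}\Lambda+L\|\Sigma\|)/n\le C\varepsilon^2/\kappa\le C\varepsilon.$$
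Since $H-\bar H$ is $A$ with its diagonal deleted,
$$\|H-A-(I-\Pi)\bar H(I-\Pi)\|\le C\varepsilon.\tag{10}$$
By (9) and (T3), the nonzero eigenvalues of $A$ are $\mu_j(1+O(\varepsilon/\kappa))$, $j\le q$.

*Eigenvalues.* Use the second choice, for which $\|\bar H\|\le\mu_d/10$. Then (10) gives $\nu_1\asymp\mu_1$, $\nu_d=\mu_d+O(\varepsilon)$, and
$$\nu_{d+1}\le\max(\mu_{d+1},\mu_d/10)+C\varepsilon\le\mu_{d+1}+\delta/10+C\varepsilon.$$
This proves (a) and $\hat\delta\ge2\delta/3$. If $\mu_{d+1}\ge\mu_d/2$, then also $\nu_{d+1}\ge\mu_{d+1}-C\varepsilon$. Otherwise $\nu_d\le3\delta$. In either case $\hat\delta\le3\delta$.

*Parts (c) and (d).* Use the first choice. For real $w$, (9) gives
$$\|\Sigma^{1/2}PX^\top w\|^2=w^\top\Xi\Lambda^2\Xi^\top w\le2n\|Aw\|^2.$$
Also $\|H-A\|\le C\mu_d$. Together with the last bound in (9), this proves (c). For complex $w$, treat real and imaginary parts separately.

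By (10), $\|H\Pi-A\|\le C\varepsilon$. The nonzero eigenvalues of $A$ exceed $\nu_{d+1}$ by at least $\delta/2$. The Davis–Kahan theorem gives $\|(I-\Psi\Psi^\top)\Pi\|\le C\varepsilon/\delta\le1/2$. Both $\Psi$ and $\Pi$ have rank $d$, so $\|\Pi w\|\ge\|w\|/2$ for $w$ in the range of $\Psi$. For such $w$,
$$\|U^\top X^\top w\|^2=n\,w^\top Aw\ge n\mu_d\|w\|^2/8.$$
Consequently
$$\|\Sigma^{1/2}X^\top w\|\le\|\Sigma\|^{1/2}\|U^\top X^\top w\|+2\sqrt n\,\mu_d\|w\|\le C\|\Sigma\|^{1/2}\|U^\top X^\top w\|,$$
which proves (d).

*The Frobenius norm.* For fixed $S$, the variable $\|S^\top x\|^2$ has $\psi_1$ norm at most $C\|\Sigma^{1/2}S\|_F^2$. Bernstein's inequality gives $\|XS\|_F\le C\sqrt n\|\Sigma^{1/2}S\|_F$ with probability at least $1-e^{-n}$. Applying this twice gives $\|X^\sharp X^\top\|_F\le Cn\|\Sigma\|_F$. Hence $\|H\|_F\le C\|\Sigma\|_F$ by (T2).

Finally, $\frac n{n-1}\|H\|_F^2$ is a U-statistic with nonnegative kernel $(x_1^\top x_2)^2$. The kernel has mean $\|\Sigma\|_F^2$ and second moment at most $C\|\Sigma\|_F^4$. Write the statistic as an average of means over $\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality, Chernoff's bound and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ show that it falls below half its mean with probability at most $e^{-n/C}$. ∎

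### A.3 Proof to proposition 1

If $\Sigma^{1/2}a=0$, then $Pa=0$ and $Xa=0$ almost surely, and likewise for $b$. We may thus assume $\|\Sigma^{1/2}a\|=\|\Sigma^{1/2}b\|=1$.

Let $\Omega$ be the event that (a)–(c) of lemma 4 hold. It is invariant under permutations of the sample. Taking $L=2s+3\log n+C$ gives
$$\mathbb P(\Omega^c)\le n^{-3}e^{-2s}.$$
On $\Omega$, the vertical strip between $t$ and $\hat t$ has distance at least $\delta/3$ from $\operatorname{spec}(H)\cup\{0\}$. By lemma 1, $T$ is bounded and holomorphic there. Cauchy's theorem lets us replace $\hat t$ by $t$ in (3). For $z=t+\mathrm i\omega$, put
$$\Delta=(\delta^2/16+\omega^2)^{1/2},\qquad\rho=|z|/\Delta.$$
Then $1\le\rho\le4\|\Sigma\|/\delta\le\sqrt n$, and
$$\int_{\mathbb R}\rho^2|z|^{-2}\,d\omega=4\pi/\delta.\tag{11}$$

**Step 1: removing one observation.** Write $x=x_n$. Let $X'$ contain the other rows, and let $H'=H_{-n}$. Let $\Omega'$ be the event that $\operatorname{dist}(t,\operatorname{spec}H')\ge\delta/4$ and that (b) and (c) of lemma 4 hold for $X',H'$, with $2C_1$ in place of $C_1$. This event depends only on $X'$. It contains $\Omega$, because $\|h_n\|\le\eta\delta/4$ on $\Omega$.

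On $\Omega'$, lemma 1 defines $v'$ and $G'$ from $H'$. Put
$$T'=X'^\top G'X'/n,\qquad g'=G'X'x/(nz),\qquad\gamma=\|g'\|_\infty.$$

For the rest of this step, work on $\Omega$. Take $\tilde G$ and $g$ from (8), and put $\mathbf d=(v_{-n}-v')/z$ and $D=\operatorname{diag}(\mathbf d)$. Lemma 1 and its proof give
$$\|G'\|,\|\tilde G\|\le2\rho,\qquad\rho\|D\|\le1,\qquad\|g\|,\|g'\|\le2\eta,\qquad\|\tilde Ge_j-e_j\|\le3\eta.$$
Since $\tilde G^{-1}-G'^{-1}=D$,
$$G'-\tilde G=G'D\tilde G=G'DG'-G'D\tilde GDG',\qquad g'-g=G'Dg.\tag{12}$$
Both $G$ and $G'$ have unit diagonal, so (8) gives $(G'-\tilde G)_{jj}=g_j^2$. With $\circ$ denoting the entrywise product, the diagonal of (12) reads
$$(G'\circ\tilde G)\mathbf d=g\circ g,\qquad(G'\circ G')\mathbf d=g\circ g+\big((G'D\tilde GDG')_{jj}\big)_j.\tag{13}$$

By Cauchy–Schwarz, every row of $G'\circ\tilde G-I$ and of $G'\circ G'-I$ has $\ell_1$ norm at most $3\eta+6\eta^2<1/2$. Both matrices on the left of (13) thus have inverses of $\ell_\infty\to\ell_\infty$ norm at most $2$. In particular $\|D\|\le2\|g\|_\infty^2$. By (12),
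$$\|g-g'\|_\infty\le2\|Dg\|\le8\eta\|g\|_\infty^2\le\|g\|_\infty/2.$$
So $\|g\|_\infty\le2\gamma$, and
$$\|D\|+\|Dg\|+\|g-g'\|_\infty\le C\gamma^2.$$
Put $\zeta=\gamma^3+\min(\gamma^2,\sqrt n\gamma^4)$. The last term in (13) has entries of modulus at most $C\rho\|D\|^2$. Since $\gamma\le1$, we conclude that
$$\rho\|D\|^2+\|Dg\|^2+\|g-g'\|_\infty^2+\big\|\mathbf d-(G'\circ G')^{-1}(g'\circ g')\big\|_\infty\le C\zeta.\tag{14}$$

**Step 2: conditional tails.** In this step, Orlicz norms are conditional on $X'$, on the event $\Omega'$. We have $H'G'=(zI+\operatorname{diag}v')G'-zI$ and $\mu_d\le2|z|$. Hence (2) and property (c) give, for any complex $w$ depending only on $X'$,
$$\|w^\top g'\|_{\psi_2}\le\frac{C\|\Sigma^{1/2}X'^\top G'w\|}{n|z|}\le\frac{C(\|w\|+\|G'w\|)}{\sqrt n}.\tag{15}$$
In particular $\|g_j'\|_{\psi_2}\le C/\sqrt n$.

For $y\ge1$, a union bound gives $\gamma^2\le C(\log n+y)/n$ with conditional probability at least $1-e^{-y}$. On $\Omega$ this implies $\zeta\le Cy/n$. Indeed, use $\zeta\le2\gamma^2$ when $y\ge\log n$, and $\zeta\le\gamma^3+\sqrt n\gamma^4\le C/n$ otherwise. Thus $\|1_\Omega\zeta\|_{\psi_1}\le C/n$.

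The matrix $(G'\circ G')^{-1}$ depends only on $X'$ and has bounded absolute row sums. So (14) gives
$$\|1_\Omega\mathbf d_j\|_{\psi_1}\le C/n,\qquad\|1_\Omega g_j\|_{\psi_2}\le C/\sqrt n.$$
Applying Cauchy–Schwarz and summing over $j$ yields
$$\mathbb E\big[1_\Omega\|Dg\|^2\mid X'\big]\le C/n^2.\tag{16}$$

For fixed $f\in\mathbb C^p$, put $[f]=\|\Sigma^{1/2}f\|+\|X'f\|/\sqrt n$ and $w_f=G'X'f/\sqrt n$. Then $\|w_f\|\le2\rho[f]$. By (12),
$$\ell(f):=f^\top(x+X'^\top g)=f^\top x+(X'f)^\top g'-\sqrt n\,w_f^\top Dg.\tag{17}$$
Equations (14) and (15) give $\|1_\Omega\ell(f)\|_{\psi_2}\le C\rho[f]$. By (8) and (12),
$$f^\top(T-T')b=-w_f^\top Dw_b+w_f^\top D\tilde GDw_b+\ell(f)\ell(b)/n.$$
The first term is a combination of the $\mathbf d_j$ whose coefficients depend only on $X'$ and have absolute sum at most $\|w_f\|\|w_b\|$. The second is bounded by $C\zeta\|w_f\|\|w_b\|$. The third is a product of sub-Gaussian variables. Therefore
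$$\|1_\Omega f^\top(T-T')b\|_{\psi_1}\le C\rho^2[f][b]/n.\tag{18}$$

**Step 3: bias.** Take $f=z(zI-\Sigma)^{-1}a$ and $f'=\Sigma f/z=f-a$. Then $\|\Sigma^{1/2}f\|\le\rho$ and $\|\Sigma^{1/2}f'\|\le2\rho$. We have $T=n^{-1}\sum_ix_ie_i^\top GX$ and $e_n^\top GXb=\ell(b)$. By exchangeability,
$$\mathbb E[1_\Omega f^\top Tb]=\mathbb E[1_\Omega(f^\top x)\ell(b)].$$
Expand $\ell(b)$ by (17). By (16) and Cauchy–Schwarz, its last term contributes $O(\rho^2/\sqrt n)$. The other terms contribute $\mathbb E[1_\Omega Y]$, where
$$Y=(f^\top x)\,x^\top(b+T'b/z),\qquad\mathbb E[Y\mid X']=f^\top\Sigma b+f'^\top T'b\quad\text{on }\Omega'.$$
By (15), $\|1_{\Omega'}Y\|_{L_2}\le C\rho^2$. The variable $1_{\Omega'}(Y-\mathbb E[Y\mid X'])$ has mean zero. Replacing $Y$ by $\mathbb E[Y\mid X']$ in $\mathbb E[1_\Omega Y]$ thus costs at most $C\rho^2\mathbb P(\Omega^c)^{1/2}$. By (18), replacing $T'$ by $T$ then costs at most $C\rho^3/n\le C\rho^2/\sqrt n$. Since $f-f'=a$ and $|f^\top\Sigma b|\le\rho$,
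$$\mathbb E[1_\Omega a^\top Tb]=a^\top z(zI-\Sigma)^{-1}\Sigma b+O(\rho^2/\sqrt n).$$
For real $\mu\ne t$, partial fractions give
$$-\frac1{2\pi}\int_{\mathbb R}\frac{\mu}{z(z-\mu)}\,d\omega=1\{\mu>t\}.$$
Integrating and using (11), we find that $Z=1_\Omega a^\top\hat Pb$ satisfies
$$|\mathbb EZ-a^\top Pb|\le C/(\delta\sqrt n).\tag{19}$$

**Step 4: fluctuations.** Put $Z_n=-(2\pi)^{-1}1_{\Omega'}\int a^\top T'b\,z^{-2}d\omega$, and define $Z_i$ in the same way by omitting observation $i$. Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. As $Z_i$ does not depend on $x_i$,
$$Z-\mathbb EZ=\sum_{i=1}^n(\mathbb E_i-\mathbb E_{i-1})(Z-Z_i).$$

Let $\mathcal F_i$ be the event that $\sum_{j\ne i}\{(a^\top x_j)^2+(b^\top x_j)^2\}\le Cn$. By (7), $\mathbb P(\mathcal F_i^c)\le2e^{-n}$. Split $Z-Z_i$ into its parts on and off $\Omega\cap\mathcal F_i$.

By (18) and (11), the first part has $\psi_1$ norm at most $C/(n\delta)$ given the other observations, whatever their values. By Jensen's inequality, its martingale difference has $\psi_1$ norm at most $C/(n\delta)$ given $x_1,\dots,x_{i-1}$. The martingale form of Bernstein's inequality bounds the sum of these differences by $C\delta^{-1}\sqrt{s/n}$ with probability at least $1-e^{-s}/4$. Here we used $s\le n$.

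For the second part, lemma 1 and (11) give $|Z|+|Z_i|\le C\|Xa\|\|Xb\|/(n\delta)$, which has $L_2$ norm at most $C/\delta$. The sum of the remaining martingale differences therefore has $L_1$ norm at most
$$Cn\delta^{-1}(n^{-3}e^{-2s}+2e^{-n})^{1/2}\le Ce^{-s}/(\delta\sqrt n).$$
By Markov's inequality, this sum is $O(1/(\delta\sqrt n))$ with probability at least $1-e^{-s}/4$. Combining these bounds with (19) and $\mathbb P(\Omega^c)\le e^{-s}/2$ proves the proposition. ∎

### A.4 Proof to theorem 2

The bounds are symmetric in the groups, so assume $d_x=m$. We condition on the folds numbered $0$, for which the conclusions of lemma 4 hold in both groups with probability at least $1-e^{-u}/4$. The numbers $\hat s_j,\hat c_j$ do not change when $W_k$ is multiplied on the right by an invertible matrix. By lemma 4(d), we may assume
$$U_k^\top W_k=I,\qquad\|\Sigma_k^{1/2}W_k\|\le C\|\Sigma_k\|^{1/2}.$$

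Write $E_{k,l}=\hat P_{k,l}-P_k$, so that $N_k=I+W_k^\top E_{k,3}W_k$. Proposition 1 at level $C(d_k+u)$ and a net argument give
$$\|N_k-I\|\le C\alpha_k\sqrt{d_k+u}\le1/2\qquad(k=x,y)\tag{20}$$
with probability at least $1-e^{-u}/4$. Condition also on the folds numbered $3$, and assume (20).

**Step 1: proxies.** Let $s=C(m+u)$, with $C$ large enough that the failure probability in lemma 3 is at most $e^{-u}/4$. By (4), proposition 1 applies at levels $s$ and $2s$, and $s\alpha_x^2\le1$. Put $\Gamma_k=\alpha_k^2\Sigma_k/\|\Sigma_k\|$, so that $\|\Gamma_k\|=\alpha_k^2$ and $\|\Gamma_k\|_F=\alpha_k\beta_k$. The proposition says that, for fixed $b$, the vector $E_{k,l}b$ has proxy $C(b^\top\Sigma_kb/\|\Sigma_k\|)\Gamma_k$.

Fix a unit $w\in\mathbb R^m$ and $l\in\{1,2\}$. Then $F_lw=U_xw+E_{x,l}W_xw$, and the last term has proxy $C\Gamma_x$. Put $\chi=\alpha_x\beta_x\beta_y/\alpha_y$. By Cauchy–Schwarz, $\operatorname{tr}(\Sigma_y\Gamma_x)\le\|\Sigma_y\|\chi$. Lemma 2 at level $2s$ gives, with probability at least $1-Ce^{-s}$,
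$$\|\Sigma_y^{1/2}F_lw\|^2\le C\|\Sigma_y\|(1+\chi).$$
Since $E_{y,l}$ is independent of $F_l$, the vector $E_{y,l}F_lw$ has proxy $C\Gamma'$ at level $s$, where $\Gamma'=(1+\chi)\Gamma_y$. Although $\chi$ can be large, $\beta_k\le1$ implies $\chi\alpha_y^2\le\alpha_x\alpha_y$ and $\chi\alpha_y\beta_y\le\alpha_x\beta_x$. Hence
$$\|\Gamma'\|\le\alpha^2,\qquad\|\Gamma'\|_F\le\alpha_x\beta_x+\alpha_y\beta_y,\qquad\|W_y^\top\Gamma'W_y\|\le C\alpha^2.\tag{21}$$

**Step 2: sines.** We have
$$S_l=(I-P_y)U_x+\big\{(I-P_y)E_{x,l}W_x-E_{y,l}F_l\big\}.$$
The first matrix has singular values $\sin\theta_j$. The terms in braces are independent for $l=1,2$. Applied to any unit vector, they have a common proxy $\Gamma$ with $\|\Gamma\|\le C\alpha^2$ and $\|\Gamma\|_F\le C\sum_k\alpha_k\beta_k$, by (21).

Lemma 3 proves (6) for the eigenvalues of $\operatorname{sym}(S_1^\top S_2)$. By (20) and (T3), the factor $N_x^{-1}$ multiplies each eigenvalue by $1+O(\alpha_x\sqrt{m+u})$. This changes only the constant in (6).

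**Step 3: cosines.** Put $\mathcal E=\alpha\{(m+u)(M+u)\}^{1/4}$. Then $\alpha\sqrt{m+u}=\varphi\mathcal E$ and $\alpha\sqrt{M+u}=\mathcal E/\varphi$. We have
$$N_y^{-1/2}J_l=N_y^{-1/2}U_y^\top U_x+N_y^{-1/2}\big\{U_y^\top E_{x,l}W_x+W_y^\top E_{y,l}F_l\big\}.$$
By (20), the squared singular values of the first matrix are $\lambda_j^2(1+O(\mathcal E/\varphi))$ and at most $2\lambda_j^2$. By (21), the second matrix applied to a unit vector has proxy $C\alpha^2I_M$. Lemma 3 and (T3) give
$$|\hat c_j-\lambda_j^2|\le C\big(\lambda_j^2\mathcal E/\varphi+\lambda_j\mathcal E+\mathcal E^2\big).\tag{22}$$

**Step 4: combining the estimates.** Condition (4) gives $\tau\le\alpha\sqrt{m+u}$. So (6) implies
$$|1-\hat s_j-\lambda_j^2|\le C\varphi\mathcal E.$$
If $1-\hat s_j\ge\varphi^2/2$, dividing by $\hat\lambda_j+\lambda_j\ge\varphi/\sqrt2$ gives $|\hat\lambda_j-\lambda_j|\le C\mathcal E$.

Otherwise $\lambda_j^2\le\varphi^2/2+C\varphi\mathcal E$. Then either $\lambda_j\le\varphi$ or $\lambda_j^2\le2C\varphi\mathcal E$, and in both cases $\lambda_j^2/\varphi\le\lambda_j+C\mathcal E$. By (22),
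$$|\hat c_j^+-\lambda_j^2|\le C(\lambda_j\mathcal E+\mathcal E^2).$$
If $\lambda_j\le\mathcal E$, take square roots. If $\lambda_j>\mathcal E$, divide by $\hat\lambda_j+\lambda_j$. Either way $|\hat\lambda_j-\lambda_j|\le C\mathcal E$, which is (5). The four failure probabilities sum to at most $e^{-u}$. ∎

### A.5 Proof to theorem 1

Work on the event of section A.4. Since $\alpha^2(m+u)\le2\tau$, inequality (6) gives
$$|\hat s_j-\sin^2\theta_j|\le\tfrac12\sin^2\theta_j+C_3\tau.$$
By lemma 4(e), $\epsilon/C_0\asymp\tau$. Choose $C_0$ so that $C_3\tau\le\epsilon\le C\tau$. If $\theta_j=0$, then $\hat s_j\le\epsilon$. If $\sin^2\theta_j>4\epsilon$, then $\hat s_j>\epsilon$. The theorem follows from definition 1. ∎

### A.6 Proof to theorem 3

Write $n=n_k$. In each part we construct a null law and a mixture of alternatives with $\chi^2$ divergence at most $1/3$. Their total variation distance is then less than $1/3$. Any test between them errs with probability at least $1/3$, under the null or under some alternative. An estimator that avoids the stated event would give such a test.

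We use two elementary facts. First, let $\Sigma=\Sigma_0^{1/2}(I+A)\Sigma_0^{1/2}$ for a random symmetric $A$ with $\|A\|\le1/2$. Gaussian integration shows that the mixture of $\mathcal N(0,\Sigma)^{\otimes n}$ has divergence from $\mathcal N(0,\Sigma_0)^{\otimes n}$ given by
$$1+\chi^2=\mathbb E\det(I-AA')^{-n/2},\tag{23}$$
where $A'$ is an independent copy of $A$.

Second, let $\xi$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$. The even moments of $\sqrt q\,\xi$ are at most those of a standard Gaussian. Thus
$$\mathbb Ee^{yq\xi^2}\le(1-2y)^{-1/2}\qquad(0\le y<1/2).\tag{24}$$

**A random rotation.** Suppose $p\sigma^2\le1$, and take $\Sigma_0=I+\delta P_k$. Let $\mathcal U\subset V_k$ and $\mathcal W\subset V_k^\perp$ have dimensions $q_1,q_2$. Draw independent uniform unit vectors $a\in\mathcal U$ and $b\in\mathcal W$. The alternative replaces the direction $a$ of $V_k$ by $a\cos\phi+b\sin\phi$, where
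$$\sin^2\phi=\sigma^2\sqrt{q_1q_2}/16\le1/16.$$
The projector changes by
$$\sin\phi\cos\phi\,(ab^\top+ba^\top)+\sin^2\phi\,(bb^\top-aa^\top).\tag{25}$$

Thus $A=[a,b]B[a,b]^\top$ for a deterministic symmetric $2\times2$ matrix $B$, and $\|A\|\le\delta$. With $\xi=a^\top a'$ and $\zeta=b^\top b'$,
$$\det(I-AA')=1-\operatorname{tr}(AA')+(\det B)^2\xi^2\zeta^2\ge1-\operatorname{tr}(AA').$$
By (25),
$$|\operatorname{tr}(AA')|\le2\delta^2\sin^2\phi\,|\xi\zeta|+\delta^2\sin^4\phi\,(\xi^2+\zeta^2)\le1/2.$$
Since $\sigma^2q_1,\sigma^2q_2\le1$, the same bound gives $n|\operatorname{tr}(AA')|\le(q_1\xi^2+q_2\zeta^2)/8$. Now use $(1-y)^{-1/2}\le e^{|y|}$ for $|y|\le1/2$. Equations (23) and (24) give $1+\chi^2\le4/3$.

**Part (a).** Choose the null with $V_x\perp V_y$. Let $\mathcal U=V_k$, and let $\mathcal W$ be the other principal subspace. The largest cosine is $0$ under the null and $\sin\phi=\sigma(mM)^{1/4}/4$ under every alternative.

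**Part (b).** Choose the null with $V_x\subset V_y$, and take $\mathcal U=V_x$ and $\mathcal W=V_y^\perp$. This is allowed for either value of $k$. The null has $d_{xy}=0$. Every alternative has exactly one nonzero angle, equal to $\phi$, with
$$\sin^2\phi=\sigma^2\sqrt{m(p-M)}/16\ge\sigma^2\sqrt{mp/2}/16.$$

**Part (c).** Take orthonormal vectors $e_1,\dots,e_m,f_1,\dots,f_m$, with $\mathcal U=\operatorname{span}(e_i)$ and $\mathcal W=\operatorname{span}(f_i)$. Position them so that the other principal subspace contains the vectors $e_i\cos\theta+f_i\sin\theta$. The remaining $M-m$ directions of $V_y$ are taken orthogonal to $\mathcal U\oplus\mathcal W$.

The squared cosines are the eigenvalues of the compression of $P_k$ to the span of the vectors $e_i\cos\theta+f_i\sin\theta$. Under the null, this compression is $\cos^2\theta\,I_m$. Identify $a,b$ with their coordinates in $\mathbb R^m$. By (25), the compression changes by
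$$\sin\phi\cos\phi\sin\theta\cos\theta\,(ab^\top+ba^\top)+\sin^2\phi\,(\sin^2\theta\,bb^\top-\cos^2\theta\,aa^\top).$$
Here $1\le\|ab^\top+ba^\top\|\le2$ and $\sin\phi=\sigma\sqrt m/4\le(\sin\theta)/4$. The norm of the change therefore lies between $\frac14\sin\phi\sin\theta$ and $\frac34\sin^2\theta$. The lower bound separates every alternative from the null by the required amount. The upper bound keeps every sine in the stated interval.

**Part (d).** Choose the null with $V_x\subset V_y$, fix a unit $a\in V_x$, and put $\Sigma_0=I+2\delta P_k-\delta aa^\top$. The alternatives are $\Sigma_0+2\delta bb^\top$, with $b$ a uniform unit vector in $V_y^\perp$. All these matrices have gap $\delta$ at index $d_k$. Each alternative replaces $a$ by $b$ in $V_k$, so it has exactly one nonzero angle, equal to $\pi/2$.

Here $A=2\delta bb^\top$. By (23),
$$1+\chi^2=\mathbb E(1-4\delta^2\zeta^2)^{-n/2}\le\mathbb Ee^{4n\delta^2\zeta^2}.$$
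Since $4n\delta^2\le8c(p-M)$, (24) bounds this by $4/3$ for small enough $c$. ∎
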